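\documentclass[hidelinks,onefignum,onetabnum]{siamart220329}
\usepackage{amsfonts,amssymb}
\newsiamremark{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\one}{\mathbf{1}}
\headers{Clique lower bounds for completely positive tensors}{}

\title{Clique lower bounds for semidefinite relaxations of completely positive tensors with an arbitrary support multi-hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ideal-sparse reformulation of completely positive tensor decomposition uses one measure for each maximal clique of the support multi-hypergraph. We prove lower bounds of the same kind for all sufficiently accurate semidefinite relaxations, on every multi-hypergraph. Suppose there are $p$ maximal cliques and $N$ cliques, the largest having $\omega$ vertices. Errors are measured in the $\ell_1$-norm on tensors with entry sum one, and $C$ is an absolute constant. For tensors of order at least four, error $(2\omega)^{-C}$ requires size at least $p\,(2\omega)^{-C\omega}(1+\ln p)^{-\omega}$. When $\omega\ln(2\omega)=o(\ln p)$, this is $p^{1-o(1)}$, and a clique-by-clique relaxation attains the exponent. For orders two and three, an analogous bound holds for the number of matrix entries. For bounded $\omega$, small constant error and any order $m\ge2$, the ideal-sparse moment hierarchy has optimal size up to a polylogarithmic factor. With no restriction on $\omega$, we deduce from a recent theorem on matching matrices that error $(\log_2N)^{-14}$ requires size $N^{\Omega(1)}$.
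\end{abstract}

\begin{keywords}
Completely positive tensor, ideal-sparsity, multi-hypergraph, semidefinite programming, extension complexity
\end{keywords}

\begin{MSCcodes}
15A69, 44A60, 52B12, 90C22
\end{MSCcodes}

\section{Introduction}
A real symmetric tensor $\mathcal{A}$ of order $m\ge2$ and dimension $n$ is called completely positive \cite{qi} when
\[\mathcal{A}=(\mathbf{v}^1)^{\otimes m}+\cdots+(\mathbf{v}^R)^{\otimes m}\]
for some nonnegative vectors $\mathbf{v}^1,\dots,\mathbf{v}^R$. Deciding this property is a truncated moment problem. Nie \cite{nie} and Fan and Zhou \cite{fan} treat it by a hierarchy of semidefinite programs, whose matrices soon become very large.

Zero entries help. The support of each $\mathbf{v}^r$ must be a clique of the multi-hypergraph $G$ formed by the nonzero entries of $\mathcal{A}$. One large moment problem can therefore be replaced by small ones, one for each maximal clique. This ideal-sparse reformulation is due to Korda, Laurent, Magron and Steenkamp \cite{korda} for graphs and to Huang and Bai \cite{huang} for multi-hypergraphs. Both papers note that the number $p$ of maximal cliques may be large. Huang and Bai suggest passing to an extension of $G$, such as a chordal one, or adding other kinds of sparsity, and they leave these possibilities open.

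There is reason to hope for large savings. If the largest clique has $\omega$ vertices, then $p$ can grow like $n^{\omega}$, although the tensor has only $n^m$ entries. We ask whether there is any $G$ for which some semidefinite relaxation is much smaller than the clique-by-clique one. Here a relaxation is a single program, which may depend on $G$ in any way and in which $\mathcal{A}$ enters through linear constraints. Its size is the sum of the orders of its matrix blocks. Its error is measured in the $\ell_1$-norm on tensors with entry sum one. We prove the following for every $G$, with an absolute constant $C$.
\begin{enumerate}
\item If $m\ge4$, error $(2\omega)^{-C}$ requires size at least $p\,(2\omega)^{-C\omega}(1+\ln p)^{-\omega}$. For fixed $m$ and $\omega\ln(2\omega)=o(\ln p)$, the least size at this error is $p^{1+o(1)}$. For $m=2,3$, the last statement holds for the number of matrix entries (Corollary~\ref{cor:growing}).
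\item If $m\ge2$ is fixed, $\omega$ is bounded and the error is a small enough constant, then the ideal-sparse moment hierarchy has optimal size up to a factor $O((1+\ln p)^{\omega})$. Among relaxations with blocks of bounded order, it is optimal up to a constant factor (Corollary~\ref{cor:bounded}).
\item Let $N$ be the number of all cliques. For every $m\ge2$ and every $\omega$, error $(\log_2N)^{-14}$ requires size $N^{\Omega(1)}$ (Theorem~\ref{thm:all}). This statement, and no other, relies on the preprint \cite{openai}.
\end{enumerate}

The closest earlier work is that of Lee, Raghavendra and Steurer \cite{lrs}. They turn sum-of-squares lower bounds into lower bounds for all semidefinite lifts. Their Theorem~1.8 concerns the complete family of subsets of a fixed size, and its exponent is less than half of that in the accompanying upper bound. Approximations of separable states are treated in \cite{ghr}. Exponential bounds for particular polytopes and constraint satisfaction problems were obtained recently in \cite{openai,kl,bi}, and earlier for blocks of fixed order in \cite{fp}. Our question calls for a bound that holds for an arbitrary family of cliques, has exponent one, and allows the clique size to grow.

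We follow \cite{lrs} in using a signed test function and a low-degree matrix polynomial built from it. We add test functions that remain nonnegative on squares of every degree below the top one, and a moment estimate that needs no structure in the family. As a by-product, for every $\delta>0$ we obtain explicit polytopes with $v$ vertices and dimension $(\log v)^{O(1/\delta)}$ whose semidefinite lifts all have size at least $v^{1-\delta}$. For linear lifts, Kwan, Sauermann and Zhao \cite{ksz} obtained $v^{1-o(1)}$ in dimension $v^{o(1)}$.

Section~\ref{sec:pre} defines relaxations, gives the upper bounds and passes to matrix factorizations. Section~\ref{sec:tests} constructs the test functions. The lower bounds are proved in Section~\ref{sec:lower} and applied to the ideal-sparse reformulation in Section~\ref{sec:opt}. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
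\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The space of symmetric tensors is $S^m(\mathbb{R}^n)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\langle\cdot,\cdot\rangle$ are taken over all $n^m$ entries. The cone of positive semidefinite matrices of order $r$ is $S^r_+$. The standard simplex in $\mathbb{R}^n$ is $\Delta_n$. For $\emptyset\ne K\subseteq[n]$, the vector $\mathbf{u}_K\in\Delta_n$ is uniform on $K$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $y=(y_\alpha)$ be independent discrete random variables, called \emph{labels}, indexed by sets $\alpha$ of one or two vertices. Every $g\in L^2$ has the orthogonal Efron--Stein decomposition \cite{es}
\[g=\sum_{\mathcal{E}}g^{\mathcal{E}},\qquad g^{\mathcal{E}}=\prod_{\alpha\in\mathcal{E}}(1-\E_\alpha)\prod_{\alpha\notin\mathcal{E}}\E_\alpha\,g,\]
where $\E_\alpha$ averages over $y_\alpha$. For a vertex set $S$, let $g_S$ be the sum of the $g^{\mathcal{E}}$ with $\bigcup\mathcal{E}=S$. The $g_S$ are orthogonal, and $g_S$ depends only on the labels inside $S$. If $g$ depends only on the labels inside $T$, then $g_S=0$ unless $S\subseteq T$. We use the same notation for matrix-valued functions, with $\|g\|^2=\E\|g\|_F^2$.

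\subsection{Relaxations of sparse completely positive tensors}
The support multi-hypergraph $G$ of a nonzero completely positive tensor has as edges the multisets $\{i_1,\dots,i_m\}$ that index nonzero entries. As in \cite{huang}, a set $K\subseteq[n]$ is a clique if every $m$-element multiset from $K$ is an edge. Let $p$ be the number of maximal cliques, $\omega$ the largest size of a clique, and $N$ the number of cliques, including the empty one. Then $\max\{p,2^\omega\}\le N\le p\,2^\omega$. The completely positive tensors that have entry sum one and vanish off the edges of $G$ form the set
\[\CP(G)=\conv\{\mathbf{x}^{\otimes m}:\mathbf{x}\in\Delta_n,\ \text{Supp}(\mathbf{x})\text{ is a clique of }G\}.\]
We also put $\CP_n=\conv\{\mathbf{x}^{\otimes m}:\mathbf{x}\in\Delta_n\}$.

\begin{definition}\label{def:relax}
A set $\mathcal{R}\subseteq S^m(\mathbb{R}^n)$ has a \emph{lift of type} $(r_1,\dots,r_b)$, $b\ge1$, if it is an affine image of an affine section of $S^{r_1}_+\times\cdots\times S^{r_b}_+$. The lift has \emph{size} $\sum_jr_j$ and has $\sum_jr_j^2$ \emph{entries}.

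Suppose that every point of $\mathcal{R}$ is within $\ell_1$-distance $\epsilon$ of $\CP_n$. We call $\mathcal{R}$ an \emph{$\epsilon$-relaxation of $G$} if it contains $\CP(G)$. We call it an \emph{$\epsilon$-relaxation of a family $X$} of nonempty sets if it contains $\mathbf{u}_K^{\otimes m}$ for all $K\in X$.
\end{definition}

An $\epsilon$-relaxation of $G$ is an $\epsilon$-relaxation of every family of nonempty cliques. Free variables give no extra generality. Indeed, $\mathcal{R}$ is bounded, so a change of the variables that fixes all matrix blocks also fixes the image point.

The ideal-sparse moment relaxation of level $t\ge m/2$ in \cite{huang} has, for each maximal clique $V$, a truncated moment sequence $\mathbf{z}_V$ of degree $2t$ in the variables $\mathbf{x}(V)=(x_i)_{i\in V}$. Its moment and localizing matrices satisfy
\begin{equation}\label{equ:isp}
M_t(\mathbf{z}_V)\succeq0,\qquad L^{(t)}_{x_i}(\mathbf{z}_V)\succeq0\ \ (i\in V),\qquad L^{(t)}_{\mathbf{x}(V)^T\mathbf{x}(V)-1}(\mathbf{z}_V)=0.
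\end{equation}
The degree-$m$ moments of the $\mathbf{z}_V$ must add up to $\mathcal{A}$. Let $\mathcal{R}_t(G)$ be the set of tensors with entry sum one that arise in this way. It is described by at most $(\omega+1)p$ blocks, each of order at most $\binom{\omega+t}{t}$.

\begin{proposition}[Upper bounds]\label{pro:upper}
Let $0<\epsilon\le1$.
\begin{enumerate}
\item There is a level $t$, depending only on $m,\omega,\epsilon$, such that $\mathcal{R}_t(G)$ is an $\epsilon$-relaxation of $G$.
\item Some $\epsilon$-relaxation of $G$ has a lift with at most $p\,(m^2/\epsilon+2)^\omega$ blocks, all of order one.
\end{enumerate}
In both cases, every point of the relaxation is within $\epsilon$ of $\CP(G)$.
\end{proposition}
\begin{proof}
1. Atomic measures show that $\CP(G)\subseteq\mathcal{R}_t(G)$. For each $k\le\omega$, choose a polytope $\Pi_k$ in the hyperplane of entry sum one that contains $\CP_k$ in its relative interior and lies within $\epsilon$ of $\CP_k$. The cone over $\Pi_k$ is defined by finitely many linear inequalities whose associated forms are positive on $\Delta_k$. By Putinar's theorem \cite{putinar}, a polynomial that is positive on the nonnegative part of the unit sphere equals $\sigma_0+\sum_ix_i\sigma_i$ modulo $\mathbf{x}^T\mathbf{x}-1$, with sums of squares $\sigma_i$. So for large $t$, \eqref{equ:isp} places the degree-$m$ moments of $\mathbf{z}_V$ in the cone over $\Pi_{|V|}$. A point of $\mathcal{R}_t(G)$ is then a convex combination of points within $\epsilon$ of $\CP(G)$.

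2. We use the urns of Diaconis and Freedman \cite{df}. Put $t=\lceil m^2/\epsilon\rceil$. Let $\mathbf{a}\in\mathbb{N}^n$ have sum $t$ and be supported on a clique. Let $\mathcal{H}_{\mathbf{a}}$ be the law of $m$ draws without replacement from an urn with $a_i$ balls marked $i$. Draws with replacement repeat a ball with probability at most $\binom m2/t$, so $\|\mathcal{H}_{\mathbf{a}}-(\mathbf{a}/t)^{\otimes m}\|_1\le\epsilon$. Filling the urn with $t$ independent samples from $\mathbf{x}$ gives $\mathbf{x}^{\otimes m}=\E\mathcal{H}_{\mathbf{a}}$. The convex hull of the at most $p(t+1)^\omega$ tensors $\mathcal{H}_{\mathbf{a}}$ is the required set.
\end{proof}

\subsection{From relaxations to factorizations}
Let $W_1,\dots,W_k$ be a partition of $[n]$ into nonempty parts. A \emph{transversal} is a set $K=\{v_1,\dots,v_k\}$ with $v_i\in W_i$. A function $f$ on the transversals is \emph{$d$-local} if
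\[f(K)=\sum_{I\subseteq[k],\,|I|\le d}f_I(v_I),\qquad v_I=(v_i)_{i\in I}.\]
It is \emph{normalized} if the $f_I$ can be chosen with $\sum_I\sup|f_I|\le1$. The next lemma adapts the factorization theorem of \cite{fmptw,gpt} to our setting.

\begin{lemma}\label{lem:factor}
Let $X$ be a nonempty family of transversals, $0<\eta\le1$ and $d\le\min\{m,4\}$. Let $\mathcal{R}$ be an $\epsilon$-relaxation of $X$ with $\epsilon\le\eta^2/(6k^9)$ and with a lift of type $(r_1,\dots,r_b)$. Put $r_0=1$. Then there are $A_{K,j},B_{f,j}\in S^{r_j}_+$ such that
\[f(K)+2\eta=\sum_{j=0}^b\tr(A_{K,j}B_{f,j})\]
for all $K\in X$ and all normalized $d$-local $f$ that are nonnegative on every transversal.
\end{lemma}
\begin{proof}
For $\mathbf{x}\in\Delta_n$ put $s_i=\sum_{v\in W_i}x_v$ and
\[Q(\mathbf{x})=\sum_Ik^{|I|}\sum_{v_I}f_I(v_I)\prod_{i\in I}x_{v_i}+\eta+\frac{4k^6}{\eta}\sum_{i=1}^k(ks_i-1)^2.\]
Choose $v_i\in W_i$ independently with probabilities $x_v/s_i$, and arbitrarily if $s_i=0$. The first term of $Q$ equals $\sum_I\E[f_I]\prod_{i\in I}(ks_i)$. Since $0\le ks_i\le k$, it differs from $\E f\ge0$ by at most $4k^3\mu$, where $\mu=\max_i|ks_i-1|$. As $4k^3\mu\le\eta+4k^6\mu^2/\eta$, we get $Q\ge0$ on $\Delta_n$. Also $Q(\mathbf{u}_K)=f(K)+\eta$.

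Homogenizing with powers of $\sum_vx_v$ gives a tensor $\mathcal{Q}$ such that $Q(\mathbf{x})=\langle\mathcal{Q},\mathbf{x}^{\otimes m}\rangle$ on $\Delta_n$ and
\[\|\mathcal{Q}\|_\infty\le k^4+\eta+4k^9/\eta\le6k^9/\eta.\]
Hence $h=\langle\mathcal{Q},\cdot\rangle+\eta$ is nonnegative on $\mathcal{R}$, and $h(\mathbf{u}_K^{\otimes m})=f(K)+2\eta$.

Restrict each block of the lift to the span of the ranges of its feasible values. The lift is then strictly feasible. By semidefinite duality, the value of $h$ at the image of a feasible point $(Z_1,\dots,Z_b)$ is $B_{f,0}+\sum_{j\ge1}\tr(Z_jB_{f,j})$, with all $B_{f,j}\succeq0$ independent of that point. Take $A_{K,0}=1$, and let $(A_{K,j})_{j\ge1}$ be a preimage of $\mathbf{u}_K^{\otimes m}$.
\end{proof}

\section{Test functions on a single clique}\label{sec:tests}
We need a nonnegative local function on $k$ vertices whose nonnegativity cannot be certified by squares unless these involve all $k$ vertices at once.

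\begin{definition}\label{def:test}
Let $0<\theta\le1\le\kappa$. A \emph{$(k,d)$-test with parameters $\theta,\kappa$} consists of labels $z=(z_\alpha)$ on the vertex set $[k]$ and real functions $f,D$ of $z$ such that
\begin{enumerate}
\item $f\ge0$ and $f=\sum_{|I|\le d}f_I$, where $f_I$ depends only on the labels inside $I$ and $\sum_I\sup|f_I|\le1$;
\item $|D|\le1$ and $\E[Df]\le-\theta$.
\end{enumerate}
It has \emph{exponent $1$}, respectively \emph{exponent $2$}, if every real $g\in L^2$ satisfies
\begin{align}
\E[Dg^2]&\ge-\kappa\,\|g_{[k]}\|\,\|g\|,\quad\text{respectively}\label{equ:one}\\
\E[Dg^2]&\ge-\kappa\sum_{S\cup S'=[k]}\|g_S\|\,\|g_{S'}\|.\label{equ:two}
\end{align}
\end{definition}

\subsection{Tests with polynomial parameters}
We start from the inequality $\ell(\ell-1)\ge0$ for integers $\ell$, which underlies Grigoriev's knapsack lower bound \cite{grigoriev}. Our labels are integers whose distribution has a narrow Fourier spectrum. The function $D$ imitates conditioning their sum on the impossible value $1/2$.

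\begin{proposition}\label{pro:poly}
For every $k\ge1$ there are a $(k,4)$-test of exponent $1$ and a $(k,2)$-test of exponent $2$, both with $1/\theta,\kappa\le(2k)^C$.
\end{proposition}
\begin{proof}
For the first test, put a label on every vertex and every pair. For the second, put a label on every vertex only. Let $\nu\le k^2$ be the number of labels and let $\beta=1/\nu$.

\emph{The labels.} Fix a smooth even function $\varphi\ge0$ with compact support in $(-\frac12,\frac12)$ and $\int\varphi^2=2\pi$. Define $\psi:\mathbb{Z}\to\mathbb{R}$ by
\[\sum_s\psi(s)e^{\mathrm{i}s\xi}=\beta^{-1/2}\varphi(\xi/\beta)\qquad(|\xi|\le\pi).\]
Then $\sum_s\psi(s)^2=1$, and we let each label take the value $s$ with probability $\psi(s)^2$. For $|t|\le\pi$ we have $\E e^{\mathrm{i}tz_\alpha}=w(t/\beta)$, where $w=(\varphi*\varphi)/2\pi$. The function $w$ is smooth, even and nonnegative, has compact support in $(-1,1)$, and satisfies $w(0)=1$. In particular, $\E z_\alpha^2\le C\nu^2$ and $\E z_\alpha^4\le C\nu^4$.

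\emph{The functions $D$ and $f$.} Put $\ell=\sum_\alpha z_\alpha$, $\lambda=\ell-\frac12$ and
\[D=\frac{\sin\beta\lambda}{\beta\lambda}=\frac1{2\beta}\int_{-\beta}^{\beta}e^{\mathrm{i}t\lambda}\,dt.\]
Then $|D|\le1$. Since $w(s)\ge\max\{0,1-Cs^2\}$,
\[\E D=\frac12\int_{-1}^1w(s)^\nu\cos(\beta s/2)\,ds\ge c\nu^{-1/2}.\]
The function $t\mapsto\E\cos t\lambda$ vanishes near $t=\beta$. Differentiating it there gives $\E[D\lambda^2]=\beta^{-1}\E[\lambda\sin\beta\lambda]=0$. As $\ell(\ell-1)=\lambda^2-\frac14$, we obtain $\E[D\,\ell(\ell-1)]\le-c\nu^{-1/2}$.

Let $\tilde\ell$ be the sum of those labels whose absolute value is at most $T$. Then $\|\ell-\tilde\ell\|\le C\nu^3/T$ and $\|\ell+\tilde\ell-1\|\le C\nu^2$, so
\[\E|\ell(\ell-1)-\tilde\ell(\tilde\ell-1)|\le C\nu^5/T.\]
Take $T$ to be a large constant multiple of $\nu^6$, and put $f=\tilde\ell(\tilde\ell-1)/(2\nu^2T^2)$. Conditions 1 and 2 of Definition~\ref{def:test} hold with $\theta=c\nu^{-15}$, and with $d=4$ and $d=2$, respectively.

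\emph{Positivity.} For $g\in L^2$ define
\[\hat g(\xi)=\sum_{z\in\mathbb{Z}^\nu}g(z)\,e^{\mathrm{i}\xi\cdot z}\prod_\alpha\psi(z_\alpha).\]
This is an isometry into $L^2$ of the torus $(\mathbb{R}/2\pi\mathbb{Z})^\nu$ with its uniform probability measure. With $\one$ the all-ones vector,
\begin{equation}\label{equ:fourier}
\E[Dg\overline{g'}]=\frac1{2\beta}\int_{-\beta}^{\beta}e^{-\mathrm{i}t/2}\,\langle\hat g(\cdot+t\one),\hat g'\rangle\,dt.
\end{equation}
If $g$ does not depend on $z_\alpha$, then $\hat g$ vanishes outside the slab $Y_\alpha=\{|\xi_\alpha|<\beta/2\}$. Let $Y=\bigcup_\alpha Y_\alpha$. Each circle $s\mapsto\xi-s\one$ spends time at most $\nu\beta<2\pi$ in $Y$. Hence
\[\tau(\xi)=\min\{s\ge0:\xi-s\one\notin Y\}\]
is finite. It is lower semicontinuous, hence measurable. Put $u=e^{-\mathrm{i}\tau/2}$ and
\[\Pi(g,g')=\frac1{2\beta}\int_{-\pi}^{\pi}\langle(u\hat g)(\cdot+t\one),u\hat g'\rangle\,dt.\]
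Averaging over the circles is an orthogonal projection. So $\Pi$ is a positive semidefinite Hermitian form of norm at most $\pi\nu$.

Suppose that $\xi$ and $\xi+t\one$ lie in the same $Y_\alpha$ and $|t|\le\pi$. Then $|t|<\beta$, and the segment between them lies in $Y_\alpha$. Thus $\tau(\xi+t\one)=\tau(\xi)+t$, that is, $u(\xi+t\one)\overline{u(\xi)}=e^{-\mathrm{i}t/2}$. By \eqref{equ:fourier}, the form
\[R(g,g')=\E[Dg\overline{g'}]-\Pi(g,g')\]
therefore vanishes whenever there is a label on which neither $g$ nor $g'$ depends. Its norm is at most $1+\pi\nu$, and $\E[Dg^2]\ge R(g,g)$ for real $g$.

With vertex labels only, $R(g_S,g_{S'})=0$ unless $S\cup S'=[k]$. This proves \eqref{equ:two}. Now suppose that pairs are labelled too, and let $S,S'\ne[k]$. Choose $i\notin S$ and $j\notin S'$. Neither $g_S$ nor $g_{S'}$ depends on $z_{\{i,j\}}$, so $R(g_S,g_{S'})=0$. Consequently
\[R(g,g)=R(g_{[k]},g)+R(g-g_{[k]},g_{[k]}),\]
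which proves \eqref{equ:one} with $\kappa=2(1+\pi\nu)$.
\end{proof}

\subsection{A quadratic test of exponent one}
Tensors of order two or three require $d<4$. We will construct a nonnegative sum of pairwise terms that is not a sum of squares of functions $g$ with $g_{[k]}=0$. Large label sets are needed, since for binary labels squares of degree $\lceil k/2\rceil$ always suffice \cite{fsp}.

Let $\mathcal{C}$ be the set of polynomials
\[q=1+\sum_ia_ix_i+\sum_{i<j}b_{ij}x_ix_j\]
with integer coefficients that are nonnegative on $\{0,1\}^k$. For $I\subseteq[k]$, write $q(I)$ for the value at the indicator vector of $I$. Write $q_I$ for the polynomial obtained by setting $x_i=0$ for $i\notin I$.

\begin{lemma}\label{lem:functional}
There is a finite set $\mathcal{C}_0\subseteq\mathcal{C}$ on which no real functions $H_I$, $I\subseteq[k]$, satisfy
\begin{equation}\label{equ:functional}
\begin{gathered}
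H_I(q)=H_I(q')\text{ whenever }q_I=q'_I,\\
|H_I(q)|\le\sqrt{q(I)},\qquad H_\emptyset=1,\qquad\sum_IH_I=0.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
The unknowns $H_I(q)$ range over compact intervals, and each condition is closed and involves finitely many of them. By Tychonoff's theorem, it suffices to rule out a solution on all of $\mathcal{C}$. Suppose there is one, and take a maximal $I$ with $H_I\ne0$. Then $I\ne\emptyset$.

For $i\in I$, an \emph{$i$-move} is one of the polynomials $x_i$ and $x_i(1-x_j)$, $j\in I\setminus\{i\}$. Adding a move $\mu$ preserves $\mathcal{C}$, so the commuting operators $\partial_\mu H(q)=H(q+\mu)-H(q)$ are defined. An $i$-move does not change $q_J$ if $i\notin J$. Choose an $i$-move $\mu_i$ for each $i\in I$, and apply $\prod_{i\in I}\partial_{\mu_i}$ to $\sum_JH_J=0$. The terms with $J\not\supseteq I$ are annihilated, and those with $J\supsetneq I$ are zero. Hence $\prod_{i\in I}\partial_{\mu_i}H_I=0$.

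Let $\mathcal{C}_I=\{q_I:q\in\mathcal{C}\}$. Consider pairs $(H,S)$ in which $H$ is a nonzero function on $\mathcal{C}_I$ with $|H(q)|$ at most a constant times $\sqrt{q(I)}$, and $S\subseteq I$ satisfies $\prod_{i\in S}\partial_{\mu_i}H=0$ for all choices of $i$-moves. The pair $(H_I,I)$ qualifies. Take a pair with $|S|$ least. Then $S\ne\emptyset$.

Let $i\in S$ and $\mu=x_i(1-x_j)$. Since $\mu(I)=0$, the function $\partial_\mu H$ obeys the growth bound. It is also annihilated by the moves for $S\setminus\{i\}$, so it is zero by minimality. For distinct $i,j\in S$, the identity
\[x_i+x_j(1-x_i)=x_j+x_i(1-x_j)\]
now gives $\partial_{x_i}H=\partial_{x_j}H$. Fix $i\in S$. It follows that $\partial_{x_i}^{|S|}H=0$, so $s\mapsto H(q+sx_i)$ is a polynomial on $\mathbb{N}$. This polynomial is $O(\sqrt s)$ and hence constant. Thus $H$ is invariant under all $i$-moves.

Given $q\in\mathcal{C}_I$, put $s=q(I)$ and
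\[q'=q+s\sum_{j\in I\setminus\{i\}}x_i(1-x_j)-sx_i.\]
Then $q'(J)\ge q(J)$ for $J\subsetneq I$, and $q'(I)=0$. So $q'\in\mathcal{C}_I$ and $H(q')=0$. By invariance, $H(q)=H(q'+sx_i)=H(q')=0$. This contradicts $H\ne0$.
\end{proof}

The next proof excludes unwanted tuples by a pigeonhole device from Hodkinson and Otto \cite{ho}.

\begin{proposition}\label{pro:quad}
For every $k\ge1$ there is a $(k,2)$-test of exponent $1$ with $\kappa=2$ and some $\theta=\theta_k>0$.
\end{proposition}
\begin{proof}
Take an odd $L\ge3$ such that all coefficients occurring in $\mathcal{C}_0$ lie in $(-L/2,L/2)$. Write $\overline{s}$ for the representative of $s\in\mathbb{Z}_L$ in this interval. A \emph{token at position $i$} is a vector $w_i=(w_{ij})_{j\in[k]}\in\mathbb{Z}_L^k$ with $\overline{w_{ii}}\ge-1$. Tokens at different positions are regarded as distinct. A tuple $w_I=(w_i)_{i\in I}$ has value
\[\val(w_I)=1+\sum_{i\in I}\overline{w_{ii}}+\sum_{i,j\in I,\ i<j}\overline{w_{ij}+w_{ji}}.\]
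Call a tuple \emph{bad} if its value is negative. A bad tuple $B$ has $|B|\ge2$ tokens.

Let $\Omega_i$ consist of a symbol $*$ and all pairs $(w_i,\sigma_i)$, where $\sigma_i$ assigns a number in $[|B|-1]$ to each bad tuple $B$ containing $w_i$. Two such pairs at positions $i\ne j$ \emph{conflict} if $\sigma_i(B)=\sigma_j(B)$ for some bad $B$ containing both tokens. For $z\in\prod_i\Omega_i$ and $I=\{i:z_i\ne*\}$, put
\[f(z)=\val(w_I)+\Lambda\cdot(\text{number of conflicts in }z),\qquad\Lambda=\max|\val|.\]
This is a sum of terms in at most two coordinates. If $w_I$ is bad, the pigeonhole principle gives a conflict. Hence $f\ge0$.

For $q\in\mathcal{C}_0$, define a random point $Z^q$ in two steps. First choose $w=(w_1,\dots,w_k)$ uniformly subject to $w_{ii}=a_i$ and $w_{ij}+w_{ji}=b_{ij}$. Then $\val(w_I)=q(I)\ge0$ for all $I$, so each bad $B$ shares at most $|B|-1$ tokens with $w$. Next, independently for each bad $B$, choose a uniformly random injection of the shared tokens into $[|B|-1]$. These injections define the $\sigma_i$.

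Let $Z^q_I$ be $Z^q$ with the coordinates outside $I$ replaced by $*$. It has no conflicts, so $f(Z_I^q)=q(I)$. Its law depends only on $q_I$. Indeed, $w_I$ is uniform subject to the equations indexed inside $I$, and a restriction of a uniform injection is a uniform injection.

Let $\mathcal{U}$ be the span of the functions on $\prod_i\Omega_i$ that omit a coordinate. Suppose that $f=|\mathbf{g}|^2$ for a vector $\mathbf{g}$ of functions in $\mathcal{U}$. Then $\sum_I(-1)^{|I|}\mathbf{g}(Z_I^q)=0$ and $|\mathbf{g}(*,\dots,*)|=1$. The functions
\[H_I(q)=(-1)^{|I|}\E\langle\mathbf{g}(*,\dots,*),\mathbf{g}(Z_I^q)\rangle\]
then satisfy \eqref{equ:functional} on $\mathcal{C}_0$, contrary to Lemma~\ref{lem:functional}.

Give vertex $i$ a uniform label in $\Omega_i$, and use no pair labels. The cone of sums of squares from $\mathcal{U}$ is closed, being the image of a positive semidefinite cone under a linear map that sends no nonzero element to zero. Separation gives $D$ with $|D|\le1$, $\E[Df]<0$ and $\E[Dh^2]\ge0$ for all $h\in\mathcal{U}$. For any $g$, the function $h=g-g_{[k]}$ lies in $\mathcal{U}$, so
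\[\E[Dg^2]\ge\E[Dg_{[k]}(g+h)]\ge-2\|g_{[k]}\|\,\|g\|.\]
It remains to divide $f$ by a constant, so that it is normalized.
\end{proof}

\section{Lower bounds for semidefinite relaxations}\label{sec:lower}
\subsection{The contribution of one block}\label{sec:block}
Fix a $(k,d)$-test of exponent $a\in\{1,2\}$, a partition $W_1,\dots,W_k$ and a family $X$ of transversals. Give each vertex of $W_i$ a label distributed as $z_{\{i\}}$. If the test labels pairs, give each pair from $W_i\times W_j$ a label distributed as $z_{\{i,j\}}$. All these labels $y$ are independent. The labels $y_K$ inside a transversal $K$ have the law of $z$, and we write $D_K=D(y_K)$.

The first lemma treats cliques whose matrices all have small trace.

\begin{lemma}\label{lem:tail}
Let $Y\subseteq X$, and let $A_K\in S^r_+$, $K\in Y$, satisfy $\sum_KA_K\preceq I_r$ and $\tr A_K\le r/h$. Let $0<\eta\le1$ and let $t\ge1$ be an integer. If
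\[h\ge4\kappa^2\eta^{-2}\big(r(5t)^k\big)^a,\]
then $F=\sum_{K\in Y}D_KA_K$ satisfies $\Pr[\lambda_{\min}(F)<-\eta]\le re^{-\eta t/2}$.
\end{lemma}
\begin{proof}
Put $P=I_r-F\succeq0$ and $U=P^t$. Each term in the expansion of $U$ depends only on the labels inside a union of at most $t$ transversals. Hence $U_T=0$ for $|T|>kt$. With $J_S=\sum_{T\supseteq S}\|U_T\|^2$, this gives
\begin{equation}\label{equ:influence}
\sum_{|S|\le k}J_S\le\sum_{i\le k}\binom{kt}{i}\|U\|^2\le(et)^k\|U\|^2.
\end{equation}

Fix $K$, condition on the labels not inside $K$, and decompose $U$ in the remaining labels. Denote the components by $U_S^K$, $S\subseteq K$. Thus $U^K_S$ is the sum of those $U^{\mathcal{E}}$ for which the members of $\mathcal{E}$ inside $K$ have union $S$. Each such $\mathcal{E}$ has $\bigcup\mathcal{E}\supseteq S$, so $\|U_S^K\|^2\le J_S$. Now
\[\E\tr(UFU)=\sum_{K\in Y}\E\big[D_K\|A_K^{1/2}U\|_F^2\big].\]
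Apply \eqref{equ:one} or \eqref{equ:two} conditionally to each entry of $A_K^{1/2}U$. Then sum over the entries and average, using the Cauchy--Schwarz inequality. For $a=1$ we obtain
\begin{align*}
-\E\tr(UFU)&\le\kappa\sum_K\|A_K^{1/2}U_K^K\|\,\|A_K^{1/2}U\|\\
&\le\kappa\Big(\frac rh\sum_KJ_K\Big)^{1/2}\|U\|\le\kappa\Big(\frac{r(et)^k}{h}\Big)^{1/2}\|U\|^2.
\end{align*}
For $a=2$, each $K$ has $3^k$ pairs $(S,S')$ with $S\cup S'=K$, and each pair determines $K$. Also $\sum_K(\tr A_K)^2\le r^2/h$. Hence
\begin{align*}
-\E\tr(UFU)&\le\kappa\sum_K\tr A_K\sum_{S\cup S'=K}\sqrt{J_SJ_{S'}}\\
&\le\kappa\Big(\frac{3^kr^2}{h}\Big)^{1/2}\sum_{|S|\le k}J_S\le\kappa\,\frac{r(5t)^k}{\sqrt h}\,\|U\|^2.
\end{align*}
In both cases the bound is at most $\frac\eta2\|U\|^2$.

Put $\mu_j=r^{-1}\E\tr P^j$. We have shown that $\mu_{2t+1}\le(1+\eta/2)\mu_{2t}$. Jensen's inequality gives $\mu_{2t}^{1+1/(2t)}\le\mu_{2t+1}$, so $\mu_{2t}\le(1+\eta/2)^{2t}$. By Markov's inequality,
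\[\Pr[\lambda_{\max}(P)>1+\eta]\le r\Big(\frac{1+\eta/2}{1+\eta}\Big)^{2t}\le r(1-\eta/4)^{2t}\le re^{-\eta t/2}.\]
\end{proof}

The next lemma removes the trace condition. Its bound does not depend on $|X|$ or $n$.

\begin{lemma}\label{lem:block}
Let $A_K,B(y)\in S^r_+$ satisfy $\tr(A_KB(y))\le2$ for all $K\in X$ and all $y$. Then
\begin{equation}\label{equ:block}
\sum_{K\in X}\E\big[(D_K+\theta/4)\tr(A_KB)\big]\ge-\kappa^2(2k/\theta)^{Ck}\big(r(1+\ln r)^k\big)^a.
\end{equation}
\end{lemma}
\begin{proof}
The case $\sum_KA_K=0$ is trivial. Otherwise, restrict to the range of this sum and apply a congruence to the $A_K$ and its inverse transpose to $B$. This preserves the numbers $\tr(A_KB)$ and does not increase $r$. So we may assume $\sum_KA_K=I_r$.

List $X$ as $K_1,K_2,\dots$ in order of decreasing trace, so that $\tr A_{K_i}\le r/i$. Put $L=1+\ln r$. For a positive integer $h$ and $j\ge1$, define
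\[Y_j=\{K_i:h2^{j-1}<i\le h2^j\},\qquad\eta_j=\frac{\theta}{8j^2},\qquad t_j=\Big\lceil\frac{32j^3L}{\theta}\Big\rceil.\]
Since $t_j\le33j^3L/\theta$, Lemma~\ref{lem:tail} applies to $Y_j,\eta_j,t_j$ provided that
\[h2^{j-1}\ge256\,\kappa^2j^4\theta^{-2}\big(r(165j^3L/\theta)^k\big)^a.\]
We have $\sup_jj^{6k+4}2^{-j}\le(6k+4)^{6k+4}$. So some integer $h\le\kappa^2(2k/\theta)^{Ck}(rL^k)^a$ satisfies this for all $j$. With $F_j=\sum_{K\in Y_j}D_KA_K$, we get
\[\Pr[\lambda_{\min}(F_j)<-\eta_j]\le re^{-2jL}\le4^{-j}.\]
Outside this event, $\tr(F_jB)\ge-\eta_j\tr B$. On it, $\tr(F_jB)\ge-2|Y_j|\ge-h2^j$. The first $h$ cliques contribute at least $-2h$. Therefore
\[\sum_K\E[D_K\tr(A_KB)]\ge-2h-h\sum_j2^{-j}-\sum_j\eta_j\E\tr B\ge-3h-\frac\theta4\E\tr B.\]
Since $\tr B=\sum_K\tr(A_KB)$, this is \eqref{equ:block}.
\end{proof}

\subsection{Arbitrary families of cliques of a given size}
\begin{theorem}\label{thm:main}
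Let $X$ be any nonempty family of $k$-element subsets of $[n]$. Let $\mathcal{R}\subseteq S^m(\mathbb{R}^n)$ be an $\epsilon$-relaxation of $X$ with a lift of type $(r_1,\dots,r_b)$, and put $\rho_j=r_j(1+\ln r_j)^k$.
\begin{enumerate}
\item If $m\ge4$ and $\epsilon\le(2k)^{-C}$, then $\sum_j\rho_j\ge(2k)^{-Ck}|X|$.
\item If $m\ge2$ and $\epsilon\le(2k)^{-C}$, then $\sum_j\rho_j^2\ge(2k)^{-Ck}|X|$.
\item If $m\ge2$ and $\epsilon\le\epsilon_k$, then $\sum_j\rho_j\ge c_k|X|$.
\end{enumerate}
Here $C$ is absolute, and $\epsilon_k,c_k>0$ depend only on $k$.
\end{theorem}
\begin{proof}
Use the two tests of Proposition~\ref{pro:poly} for parts 1 and 2, and the test of Proposition~\ref{pro:quad} for part 3. Put $\eta=\theta/16$. Choose $C$ and $\epsilon_k$ so that $\epsilon\le\eta^2/(6k^9)$.

A uniformly random assignment of the vertices to $k$ parts makes a given $k$-set a transversal with probability $k!/k^k\ge e^{-k}$. Fix a partition for which the family $X'$ of transversals in $X$ has $|X'|\ge e^{-k}|X|$. Introduce labels as in Section~\ref{sec:block}.

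For each $y$, the function $K\mapsto f(y_K)$ is normalized, $d$-local and nonnegative on all transversals. Lemma~\ref{lem:factor} gives
\[M_K(y):=f(y_K)+2\eta=\sum_{j=0}^b\tr(A_{K,j}B_j(y))\qquad(K\in X').\]
Each summand lies in $[0,2]$. For each $K$,
\[\E[(D_K+\theta/4)M_K]\le-\theta+2\eta+\frac\theta4(1+2\eta)\le-\frac\theta2.\]
Sum over $K\in X'$, and apply Lemma~\ref{lem:block} to each block. This yields
\[\frac\theta2\,e^{-k}|X|\le\kappa^2(2k/\theta)^{Ck}\Big(1+\sum_{j=1}^b\rho_j^a\Big).\]
Since $\rho_1\ge1$, the three assertions follow from the bounds on $\theta$ and $\kappa$.
\end{proof}

\subsection{Multi-hypergraphs with large cliques}
Theorem~\ref{thm:main} says nothing when $|X|\le(2k)^{Ck}$. In this range we show that the cliques can be mapped onto a large Boolean cube, and then use the following result. The positive semidefinite rank of a matrix is the least $r$ for which its entries can be written as $\tr(A_iB_j)$ with $A_i,B_j\in S^r_+$.

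\begin{theorem}[\cite{openai}]\label{thm:matching}
Fix $0<\rho<1$. For even $s$, consider the matrix indexed by the odd subsets $U\subseteq[s]$ and the perfect matchings $M$ of the complete graph on $[s]$, with entries $|M\cap\delta(U)|-1+\rho$. Here $\delta(U)$ is the edge cut of $U$. The positive semidefinite rank of this matrix is $2^{\Omega(s)}$ as $s\to\infty$.
\end{theorem}

\begin{lemma}\label{lem:cube}
Let $\emptyset\ne X\subseteq W_1\times\cdots\times W_k$. There are integers $d_i\ge0$, with sum $d$, and maps $h_i:W_i\to\{0,1\}^{d_i}$ such that $h_1\times\cdots\times h_k$ maps $X$ onto $\{0,1\}^d$ and $|X|\le16^k8^d$.
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Say that a prefix of length $k-1$ has class $j\ge0$ if its number of extensions in $X$ lies in $[4^j,4^{j+1})$. Some class $j$ accounts for at least $2^{-j-1}|X|$ elements of $X$. It therefore contains at least $8^{-j-1}|X|$ prefixes.

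Put $d_k=j$ and choose $h_k$ uniformly at random. The extensions of a prefix of class $j$ miss some value with probability at most $2^j(1-2^{-j})^{4^j}\le2^je^{-2^j}<1/2$. So for some $h_k$, at least $|X|/(16\cdot8^j)$ prefixes have extensions that take all values. Apply the induction hypothesis to these prefixes.
\end{proof}

\begin{theorem}\label{thm:all}
There are absolute constants $c,N_0>0$ with the following property. Let $m\ge2$, and let $G$ have $N\ge N_0$ cliques. If $\epsilon\le(\log_2N)^{-14}$, then every lift of an $\epsilon$-relaxation of the family of nonempty cliques has size at least $N^c$.
\end{theorem}
\begin{proof}
Put $L=\log_2N$. We first find a partition into $k\le\omega\le L$ parts and maps $h_i$ under which the transversal cliques cover a cube of dimension $d\ge L/20-1$.

If $\omega\ge L/10$, take $k=\lfloor\omega/2\rfloor$ disjoint pairs from a largest clique. Put one pair in each part, and map its vertices to $0$ and $1$. The other vertices are placed and mapped arbitrarily. This gives $d=k$.

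If $\omega<L/10$, choose $k\ge1$ such that at least $(N-1)/\omega\ge N2^{-\omega}$ cliques have size $k$. For a suitable partition, a fraction at least $e^{-k}$ of them are transversals. Lemma~\ref{lem:cube} gives $8^d\ge N(32e)^{-\omega}\ge N2^{-7\omega}$, so $d\ge L/10$.

Let $s$ be the largest even integer with $3s/2\le d$. Note that $s\le d\le L$. Among the $d$ bits, select $\mathbf{b}\in\{0,1\}^s$ and $\mathbf{b}'\in\{0,1\}^{s/2}$. For a perfect matching $M$ on $[s]$, put
\[F_M=\sum_{\{u,v\}\in M}(b_u-b_v)^2-1+\Big(\sum_ub_u-2\sum_ub'_u-1\Big)^2.\]
If the last square vanishes, then $\mathbf{b}$ has odd weight and the first sum is at least one. Otherwise the last square is at least one. So $F_M\ge0$ on the whole cube. The absolute values of its coefficients add up to at most $9s^2$. Composing $F_M/(9s^2)$ with the maps $h_i$ gives a normalized, nonnegative, $2$-local function on the transversals.

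For each odd $U$, choose a transversal clique $K_U$ for which $\mathbf{b}$ is the indicator vector of $U$ and $\mathbf{b}'$ has weight $(|U|-1)/2$. At $K_U$ we have $F_M=|M\cap\delta(U)|-1$. Apply Lemma~\ref{lem:factor} with $\eta=1/(36s^2)$. Its hypothesis holds for large $N$, since $\eta^2/(6k^9)\ge cL^{-13}$. Multiplying by $9s^2$, we obtain a factorization of the matrix in Theorem~\ref{thm:matching}, with $\rho=1/2$, by matrices of order $1+\sum_jr_j$. Hence $\sum_jr_j\ge2^{\Omega(s)}-1$, and $s=\Omega(L)$.
\end{proof}

\section{Optimality of the ideal-sparse reformulation}\label{sec:opt}
Every $G$ has at least $p/\omega$ maximal cliques of some common size $k\le\omega$. We apply Theorem~\ref{thm:main} to this family.

\begin{corollary}\label{cor:growing}
There is an absolute constant $C$ such that the following holds for every $G$ and $\epsilon=(2\omega)^{-C}$. Any lift of an $\epsilon$-relaxation of $G$ satisfies
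\[\sum_jr_j\ge\frac{p}{(2\omega)^{C\omega}(1+\ln p)^{\omega}}\ \ (m\ge4),\qquad\sum_jr_j^2\ge\frac{p}{(2\omega)^{C\omega}(1+\ln p)^{2\omega}}\ \ (m\ge2).\]
Fix $m$, and take any sequence of multi-hypergraphs with $\omega\ln(2\omega)=o(\ln p)$. Then the least number of entries of such a lift is $p^{1+o(1)}$. For $m\ge4$, the least size is also $p^{1+o(1)}$.
\end{corollary}
\begin{proof}
Both bounds are trivial if some $r_j>p$. Otherwise $\rho_j\le r_j(1+\ln p)^\omega$, and parts 1 and 2 of Theorem~\ref{thm:main} apply. Along the given sequence, $\omega\ln(1+\ln p)=o(\ln p)$. This is clear when $\omega\le\sqrt{\ln p}$, and otherwise $\ln(1+\ln p)\le2\ln(2\omega)$. The matching upper bound is part 2 of Proposition~\ref{pro:upper}.
\end{proof}

\begin{corollary}\label{cor:bounded}
Fix $m\ge2$ and $\omega$, and let $\epsilon>0$ be small enough in terms of $\omega$. There is a level $t$ such that the following holds for every $G$ whose largest clique has $\omega$ vertices.
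\begin{enumerate}
\item The ideal-sparse moment relaxation $\mathcal{R}_t(G)$ is an $\epsilon$-relaxation of $G$ with $O(p)$ blocks of bounded order.
\item Every lift of an $\epsilon$-relaxation of $G$ has size $\Omega(p/(1+\ln p)^\omega)$.
\item For fixed $r$, every such lift with blocks of order at most $r$ has $\Omega(p)$ blocks.
\end{enumerate}
The implied constants do not depend on $G$ or $n$.
\end{corollary}
\begin{proof}
Combine part 1 of Proposition~\ref{pro:upper} with part 3 of Theorem~\ref{thm:main}, bounding $\rho_j$ as in the previous proof.
\end{proof}

\begin{remark}
Definition~\ref{def:relax} asks only for closeness to $\CP_n$. An $\epsilon$-relaxation of an extension $\widetilde G\supseteq G$ is therefore also one of $G$. Under the hypotheses of Corollary~\ref{cor:bounded}, no chordal extension and no use of correlative or term sparsity can save more than a polylogarithmic factor while keeping the error below $\epsilon$. This settles, in that regime, how much can be gained from the directions proposed in \cite{huang}.
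\end{remark}

\begin{remark}
For fixed $m$ and unrestricted $\omega$, Theorem~\ref{thm:all} and Proposition~\ref{pro:upper} place the least size at error $(\log_2N)^{-14}$ between $N^{\Omega(1)}$ and $N^{O(\log\log N)}$. For the polytope spanned by the tensors $\mathbf{u}_K^{\otimes m}$ of the nonempty cliques, the least size of a lift is $N^{\Theta(1)}$.
\end{remark}

\begin{corollary}\label{cor:polytope}
For every $0<\delta<1$, there are explicit $0/1$ polytopes with an arbitrarily large number $v$ of vertices and with dimension $(\log v)^{O(1/\delta)}$ whose lifts all have size at least $v^{1-\delta}$.
\end{corollary}
\begin{proof}
Take $k$ parts of $k^A$ vertices each. Let $P$ be the convex hull of $(k\mathbf{u}_K)^{\otimes4}$ over all $v=k^{Ak}$ transversals. Its dimension is at most $k^{4A+4}$, and $k^{-4}P$ is a $0$-relaxation of this family. For large $k$, part 1 of Theorem~\ref{thm:main} bounds the size from below by
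\[v\,(2k)^{-Ck}(1+\ln v)^{-k}\ge v^{1-(2C+2)/A}.\]
Choose $A=\lceil(2C+2)/\delta\rceil$.
\end{proof}

\section{Conclusions}\label{sec:con}
On every support multi-hypergraph, the number of cliques bounds from below the size of all sufficiently accurate semidefinite relaxations of complete positivity. For $m\ge4$ and $\omega\ln(2\omega)=o(\ln p)$, treating the maximal cliques one at a time gives the optimal exponent of $p$. For bounded $\omega$ and any $m\ge2$, the ideal-sparse moment hierarchy is optimal up to a polylogarithmic factor.

The bounds are asymptotic, and the constants in part 3 of Theorem~\ref{thm:main} come from a compactness argument. They give no information on coarse relaxations, or on methods that construct a new program from the numerical entries of each tensor.

Three questions remain open here. The first is whether the exponent one persists when $\omega\ln(2\omega)$ is not small compared with $\ln p$. The second is whether Proposition~\ref{pro:quad} holds with $1/\theta_k$ polynomial in $k$, which would extend the size bound of Corollary~\ref{cor:growing} to $m=2,3$. The third is whether large blocks can actually save a logarithmic factor in Corollary~\ref{cor:bounded}.

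\end{document}
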